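\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\xb}{\bm x}
\newcommand{\ub}{\bm u}
\newcommand{\qb}{\bm q}
\newcommand{\db}{\bm d}
\newcommand{\wb}{\bm w}
\newcommand{\bb}{\bm b}
\newcommand{\betab}{\bm\beta}
\newcommand{\mub}{\bm\mu}
\newcommand{\nub}{\bm\nu}
\newcommand{\psib}{\bm\psi}
\newcommand{\Sigmab}{\bm\Sigma}
\newcommand{\etab}{\bm\eta}
\newcommand{\calX}{\mathcal X}
\newcommand{\calW}{\mathcal W}
\newcommand{\calS}{\mathcal S}
\newcommand{\fNB}{f_{\mathrm{NB}}}
\newcommand{\fP}{f_{\mathrm P}}

\title{A short proof of identifiability for zero-inflated cluster-weighted models with mixed-type covariates}
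\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count data with excess zeros and latent subgroups can be described by a cluster-weighted model with one structural-zero component and several negative binomial regressions. Park, McLachlan and Oh proved that this model is identifiable. They first identify the conditional mixture at individual covariate values, and then extend the result to values at which components coincide. We give a shorter, self-contained proof under the same hypotheses. We evaluate the $t$th binomial moment of the response at the $t$th point of a fixed curve in the covariate space. Each count component then contributes one positive sequence. These sequences grow at different rates and can be cancelled one at a time. No identifiability theorem for mixtures is invoked. The argument also permits a weaker separation condition, and models containing both Poisson and negative binomial components.
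\end{abstract}

\section{Introduction}\label{sec:intro}

Count responses often contain more zeros, and vary more widely, than a Poisson regression predicts. Zero-inflated Poisson and negative binomial regressions were designed for such data \citep{Lambert1992,Greene1994}. When the population also contains latent subgroups, a cluster-weighted model (CWM) gives each subgroup its own regression and its own covariate distribution \citep{Gershenfeld1997}. The fitted subgroups can be interpreted only if the joint distribution determines them, that is, only if the model is identifiable.

The classical theory of identifiability concerns mixtures without covariates. \citet{Teicher1963} orders the components by the limiting behavior of a transform and removes them in succession. \citet{YakowitzSpragins1968} characterize identifiability by linear independence and treat, among others, the negative binomial family. Covariates add a difficulty, because components identified at different covariate values must be matched with one another \citep{Hennig2000,GrunLeisch2008}. \citet{Ingrassia2015} give sufficient conditions for generalized linear CWMs with Gaussian covariates. \citet{Do2025} deduce strong identifiability of regression mixtures from that of the response family, using covariate values at which the components are distinct.

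\citet{Park2026} introduce the zero-inflated negative binomial cluster-weighted model (ZINBCWM), with continuous, count and categorical covariates, and prove it identifiable in their Theorem~1. Theirs is the only earlier proof of that theorem known to us. For a fixed value of the categorical covariates it has four stages. Teicher's criterion is first verified for the response distributions. A polynomial is then constructed to exclude the collision set, on which two response distributions coincide. Next, a polynomial uniqueness lemma turns the pointwise matchings off this set into a single matching. Finally, the same lemma recovers the weights on the collision set, which may have positive probability.

We replace these four stages by one comparison of growth rates, in which the order of a moment and the covariates tend to infinity together. Along a fixed curve, the growth of a component's binomial moments determines its dispersion, its mean function and its Gaussian and Poisson covariate parameters all at once. Cancelling the fastest-growing term therefore matches whole components. No conditional mixture has to be identified, collisions never enter, and no extension step is needed. The structural-zero component contributes nothing to these moments and is recovered at the end by subtraction.

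The individual tools are known. Successive cancellation of a dominant term is the idea of \citet{Teicher1963}, factorial moments have long been used for count mixtures \citep{Blischke1962}, and the curve is the substitution of \citet{Kronecker1882}. Related arguments use the growth of conditional moment generating functions \citep{KitamuraLaage2018} or the linear independence of exponentials of polynomials \citep{Beppu2022}. From \citet{Park2026} we take the observation that log ratios of the covariate densities are polynomials. We also follow them in the continuity argument, the matching across categorical values and the final normalization. Our contribution is to tie the moment order to the covariates, so that a single limit suffices.

Section~\ref{sec:background} derives the two elementary facts that we need. Section~\ref{sec:cwm} defines the model, proves the comparison lemma and states the identifiability results. Section~\ref{sec:discussion} comments on the scope of the method. The appendices deduce the results from the lemma.

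\section{Background}\label{sec:background}

\subsection{Binomial moments}\label{sec:moments}

For $y\in\Nzero=\{0,1,\ldots\}$, write $\fP(y;\lambda)=e^{-\lambda}\lambda^y/y!$, and let $\delta_0$ be the mass function concentrated at zero. The negative binomial mass function with mean $\lambda>0$ and dispersion $\alpha>0$ is
\[
 \fNB(y;\lambda,\alpha)
 =c_y(\alpha)\,\frac{(\alpha\lambda)^y}{(1+\alpha\lambda)^{y+1/\alpha}},
 \qquad
 c_y(\alpha)
 =\frac{\Gamma(y+\alpha^{-1})}{\Gamma(\alpha^{-1})\,y!}
 =\prod_{i=1}^{y}\left(1+\frac{\alpha^{-1}-1}{i}\right).
\]
The binomial series $\sum_y c_y(\alpha)v^y=(1-v)^{-1/\alpha}$ gives
$\sum_y(1+z)^y\fNB(y;\lambda,\alpha)=(1-\alpha\lambda z)^{-1/\alpha}$
for small $z\ge0$. Comparing coefficients of $z^t$, we obtain
\begin{equation}\label{eq:moment}
 \sum_{y=0}^{\infty}\binom yt\fNB(y;\lambda,\alpha)
 =c_t(\alpha)(\alpha\lambda)^t.
\end{equation}
The $i$th factor of $c_t(\alpha)$ is positive and has logarithm $(\alpha^{-1}-1)/i+O(i^{-2})$. Hence
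\begin{equation}\label{eq:growth}
 \log c_t(\alpha)=(\alpha^{-1}-1)\log t+O(1)
 \qquad\text{as }t\to\infty.
\end{equation}

\subsection{Kronecker substitution}\label{sec:kronecker}

For an integer $p\ge0$, define the points
\begin{equation}\label{eq:curve}
 \ub_t=\bigl(t^3,t^9,\ldots,t^{3^p}\bigr)^\top\in\Nzero^{p},
 \qquad t=1,2,\ldots,
\end{equation}
where $\ub_t$ is the empty vector if $p=0$. Let $R(m,\ub)$ be a polynomial of degree at most two in $m,u_1,\ldots,u_p$. The substitution $(m,\ub)=(t,\ub_t)$ acts on its monomials by
\[
 m^{i_0}u_1^{i_1}\cdots u_p^{i_p}
 \longmapsto t^{\,i_0+3i_1+\cdots+3^pi_p}.
\]
Since $i_0,\ldots,i_p\in\{0,1,2\}$ and expansions in base three are unique, different monomials give different powers of $t$. Thus \emph{if $R(t,\ub_t)$ is constant in $t$, then $R$ is constant.}

\section{Zero-inflated cluster-weighted modeling}\label{sec:cwm}

\subsection{Model formulation}\label{sec:model}

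We use the model and notation of \citet{Park2026}. The covariate vector is $\xb=(\ub,\wb)\in\calX=\calS\times\calW$, where
\[
 \ub=(\qb,\db)\in\calS=\R^{p_Q}\times\Nzero^{p_D},
 \qquad
 \wb\in\calW=\prod_{\ell=1}^{p_W}\{1,\ldots,r_\ell\}.
\]
The blocks $\qb$, $\db$ and $\wb$ are continuous, count-valued and categorical. Each may be empty, in which case it ranges over a single point. Densities on $\calX$ refer to the product of Lebesgue and counting measures. Component $k$ has covariate density
\[
 g_k(\xb;\etab_k)
 =\phi_{p_Q}(\qb;\mub_k,\Sigmab_k)
  \prod_{j=1}^{p_D}\fP(d_j;\nu_{kj})
  \prod_{\ell=1}^{p_W}\rho_{k\ell w_\ell},
\]
where $\phi_{p_Q}$ is the Gaussian density and $\etab_k$ collects $\mub_k$, $\Sigmab_k$, the $\nu_{kj}$ and the $\rho_{k\ell c}$. These parameters are means, covariances and probabilities under $g_k$, so $g_k$ determines $\etab_k$.

Let $\tilde\wb$ be the dummy coding of $\wb$ relative to fixed reference categories. The count components, $k=2,\ldots,K$, have means given by
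\[
 \log\lambda_k(\ub,\wb)=\beta_{k0}+\ub^\top\bb_k+\tilde\wb^\top\betab_{k,W},
 \qquad
 \betab_k=(\beta_{k0},\bb_k^\top,\betab_{k,W}^\top)^\top.
\]
Both $\ub$ and $\tilde\wb$ can equal zero or any coordinate unit vector. Therefore the function $\lambda_k$ determines $\betab_k$, and each single section $\lambda_k(\cdot,\wb)$ determines $\bb_k$.

With $h_k(\xb)=\pi_kg_k(\xb;\etab_k)$, the ZINBCWM has joint density
\begin{equation}\label{eq:model}
 p_\Theta(y,\xb)
 =h_1(\xb)\delta_0(y)
  +\sum_{k=2}^{K}h_k(\xb)\fNB\{y;\lambda_k(\xb),\alpha_k\},
\end{equation}
where $\Theta=(K,\{\pi_k,\etab_k\}_{k=1}^K,\{\betab_k,\alpha_k\}_{k=2}^K)$ and $0<\alpha_k<\infty$.

\subsection{Identifiability}\label{sec:identifiability}

The following are the hypotheses of Theorem~1 of \citet{Park2026}.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.8em]
\item $2\le K<\infty$, and the weights $\pi_k$ are positive with sum one.
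\item Every $\Sigmab_k$ is positive definite, all $\nu_{kj}$ and $\rho_{k\ell c}$ are positive, and $\sum_c\rho_{k\ell c}=1$.
\item If $p_W=0$, no two count components have the same $(\betab_k,\alpha_k)$. If $p_W>0$, no two have the same $(\bb_k,\alpha_k)$.
\end{enumerate}

We begin by attaching a sequence to each count component. Fix $\wb\in\calW$ and take $p=p_Q+p_D$ in~\eqref{eq:curve}. The points $\xb_t=(\ub_t,\wb)$ belong to $\calX$, because $\ub_t$ has positive integer coordinates. For a count component $(h,\lambda,\alpha)$, use~\eqref{eq:moment} to write
\begin{equation}\label{eq:sequence}
 s(t)
 :=h(\xb_t)\sum_{y=0}^{\infty}\binom yt\fNB\{y;\lambda(\xb_t),\alpha\}
 =c_t(\alpha)\,h(\xb_t)\{\alpha\lambda(\xb_t)\}^t>0.
\end{equation}
The lemma shows that, at the fixed $\wb$, the growth of $s$ determines the component up to its weight.

\begin{lemma}\label{lem:growth}
Let $(h,\lambda,\alpha)$ and $(h',\lambda',\alpha')$ be count components of the same or of different models satisfying (A1)--(A2), with sequences $s$ and $s'$. Either $s(t)/s'(t)$ tends to $0$ or to $\infty$, or there is a constant $C>0$ such that, on all of $\calS$,
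\begin{equation}\label{eq:match}
 \alpha=\alpha',\qquad
 \lambda(\cdot,\wb)=\lambda'(\cdot,\wb),\qquad
 h(\cdot,\wb)=C\,h'(\cdot,\wb).
\end{equation}
In the latter case $s=Cs'$.
\end{lemma}

\begin{proof}
Consider
\[
 R(m,\ub)
 =\log\frac{h(\ub,\wb)}{h'(\ub,\wb)}
  +m\log\frac{\alpha\lambda(\ub,\wb)}{\alpha'\lambda'(\ub,\wb)}.
\]
The first logarithm is at most quadratic in $\ub$, since the factorials $d_j!$ cancel, and the second is affine. So $R$ is a polynomial of degree at most two. By~\eqref{eq:sequence} and~\eqref{eq:growth},
\[
 \log\frac{s(t)}{s'(t)}
 =R(t,\ub_t)+\left(\frac1\alpha-\frac1{\alpha'}\right)\log t+O(1).
\]
A nonconstant polynomial outgrows $\log t$. The right side therefore tends to $+\infty$ or $-\infty$ unless $R(t,\ub_t)$ is constant and $\alpha=\alpha'$. In that case $R$ is a constant, say $\log C$, by Section~\ref{sec:kronecker}. Setting $m=0$ and then $m=1$ gives~\eqref{eq:match}, and $s=Cs'$ follows from~\eqref{eq:sequence}.
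\end{proof}

Two models with the same joint density have the same sum of sequences~\eqref{eq:sequence}. Lemma~\ref{lem:growth} lets us cancel the terms of the two sums in pairs, starting with the largest. This proves the identifiability theorem.

\begin{theorem}[\citealp{Park2026}]\label{thm:ident}
Let $\Theta$ and $\Theta'$ satisfy (A1)--(A3), with $K$ and $K'$ components. Suppose that $p_\Theta(y,\xb)=p_{\Theta'}(y,\xb)$ for all $y\in\Nzero$ and almost all $\xb\in\calX$. Then $K=K'$, and for some permutation $\tau$ of $\{1,\ldots,K\}$ fixing $1$,
\begin{align*}
 (\pi_k,\etab_k)&=(\pi'_{\tau(k)},\etab'_{\tau(k)}), && k=1,\ldots,K,\\
 (\betab_k,\alpha_k)&=(\betab'_{\tau(k)},\alpha'_{\tau(k)}), && k=2,\ldots,K.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

Empty covariate blocks require no separate argument. For instance, if $p_Q=p_D=0$, then $\calS$ is a single point and $R$ is an affine function of $m$ alone.

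The same proof gives somewhat more. Poisson components can be admitted by defining $\fNB(y;\lambda,0)=\fP(y;\lambda)$. Moreover, \eqref{eq:match} forces the parameters
\[
 \psib_k=(\mub_k,\Sigmab_k,\nub_k),\qquad \nub_k=(\nu_{k1},\ldots,\nu_{kp_D}),
\]
to agree, so these can also serve to separate components.

\begin{corollary}\label{cor:general}
Theorem~\ref{thm:ident} remains true when the dispersions range over $[0,\infty)$ and (A3) is weakened as follows: within each model, the triples $(\psib_k,\betab_k,\alpha_k)$, $k\ge2$, are distinct if $p_W=0$, and the triples $(\psib_k,\bb_k,\alpha_k)$, $k\ge2$, are distinct if $p_W>0$.
\end{corollary}

\begin{proof}
See Appendix~B.
\end{proof}

Taking every dispersion equal to zero recovers Corollary~1 of \citet{Park2026}, on the zero-inflated Poisson CWM.

\section{Discussion}\label{sec:discussion}

We have derived identifiability of the ZINBCWM from one sequence of binomial moments for each value of the categorical covariates. Binomial moments suit the log link, because they depend on the mean only through $\lambda^t$. The regression coefficients and the covariate parameters thus enter one quadratic polynomial, and a single curve reads off its coefficients. The curve does not depend on the models being compared, and it treats continuous and count covariates alike.

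Some separation condition is unavoidable. When $p_W=0$, two components that violate the condition of Corollary~\ref{cor:general} have the same distribution, and only the sum of their weights is determined. When $p_W>0$, it is not enough that the full vectors $\betab_k$ be distinct. Take a single binary covariate and two count components with equal weights, covariate distributions and dispersions. Give them the means $(1,1)$ and $(2,2)$ at the two levels, or else the means $(1,2)$ and $(2,1)$. The joint density is the same in both cases. This is the relabeling between covariate values familiar from \citet{Hennig2000} and \citet{GrunLeisch2008}.

The method depends on the parametric form of the model. It uses moments of arbitrarily high order at remote covariate values, so it supplies neither a practical estimator nor a rate of convergence. Rates call for quantitative forms of identifiability, such as those studied by \citet{Do2025}.

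\section*{Appendix A: Proof of Theorem \ref{thm:ident}}

Both densities are continuous in $\qb$, and the other coordinates carry counting measure, so $p_\Theta=p_{\Theta'}$ everywhere. Fix $\wb$. Multiply the equality at $(y,\xb_t)$ by $\binom yt$ and sum over $y$. For $t\ge1$ the structural-zero terms vanish, leaving
\begin{equation}\label{eq:sums}
 \sum_{k=2}^{K}s_k(t)=\sum_{j=2}^{K'}s'_j(t).
\end{equation}

By (A3), no two components of the same model satisfy~\eqref{eq:match}. Lemma~\ref{lem:growth} therefore orders the terms on each side of~\eqref{eq:sums} strictly by growth, and each sum is asymptotic to its fastest-growing term. If these terms are $s_k$ and $s'_j$, then $s_k(t)/s'_j(t)\to1$. Applied to this pair, the lemma gives~\eqref{eq:match} with $C=1$:
\begin{equation}\label{eq:paired}
 \alpha_k=\alpha'_j,\qquad
 \lambda_k(\cdot,\wb)=\lambda'_j(\cdot,\wb),\qquad
 h_k(\cdot,\wb)=h'_j(\cdot,\wb).
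\end{equation}
In particular, $s_k=s'_j$. Cancel these two terms from~\eqref{eq:sums} and repeat. All terms are positive, so the two sides run out together. Hence $K=K'$, and the count components are paired bijectively so that~\eqref{eq:paired} holds.

The pairing does not depend on $\wb$. If $p_W=0$, there is only one $\wb$. If $p_W>0$, then~\eqref{eq:paired} gives $(\bb'_j,\alpha'_j)=(\bb_k,\alpha_k)$, which by (A3) determines $j$ from $k$. Write $j=\tau(k)$ and put $\tau(1)=1$. For $k\ge2$ we now have $\alpha_k=\alpha'_{\tau(k)}$, $\lambda_k=\lambda'_{\tau(k)}$ and $h_k=h'_{\tau(k)}$ on all of $\calX$, and so $\betab_k=\betab'_{\tau(k)}$.

Subtracting the count components from~\eqref{eq:model} at $y=0$ gives $h_1=h'_1$. For every $k$, integrating $h_k=h'_{\tau(k)}$ over $\calX$ yields $\pi_k=\pi'_{\tau(k)}$. The covariate densities then agree, and so $\etab_k=\etab'_{\tau(k)}$. \qed

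\section*{Appendix B: Proof of Corollary \ref{cor:general}}

We first extend Lemma~\ref{lem:growth} to zero dispersions. Since $\sum_y\binom yt\fP(y;\lambda)=\lambda^t/t!$, a Poisson component has the sequence
\[
 s(t)=h(\xb_t)\lambda(\xb_t)^t/t!.
\]
For two Poisson components, $\log\{s(t)/s'(t)\}=R(t,\ub_t)$, where the factors $\alpha$ and $\alpha'$ are omitted from $R$. The proof of the lemma then applies as before. If $\alpha>0=\alpha'$, then
\[
 \log\frac{s(t)}{s'(t)}=P(t)+\log t!+O(\log t)
\]
for a polynomial $P$. Because $\log t!\sim t\log t$, the right side tends to $+\infty$ when $P$ has degree at most one, and has the same infinite limit as $P$ otherwise. The case $\alpha=0<\alpha'$ is symmetric. Thus the lemma holds for all $\alpha,\alpha'\ge0$.

Next, $h(\cdot,\wb)$ is a constant multiple of the Gaussian--Poisson probability density on $\calS$ with parameter $\psib$. Proportional probability densities are equal, so~\eqref{eq:match} implies $\psib=\psib'$. Appendix~A uses (A3) twice: to exclude~\eqref{eq:match} within one model, and to determine $j$ from $k$ in~\eqref{eq:paired} when $p_W>0$. Since both relations also force the parameters $\psib$ to agree, the weaker condition suffices in both places. \qed

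\end{document}
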